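# The buyer's price of an American contingent claim in a market with traded options – how far convex optimization reaches

Claude

*Autonomous unpublished manuscript*

**Abstract**

On a frictionless scenario tree, the buyer's price of an American contingent claim is the value of one linear program, by a theorem of Pennanen and King. For an indivisible claim, this formulation can fail as soon as a traded European option enters the hedge. We determine what replaces it. Consider an arbitrage-free tree, given node by node, with $N$ nodes, $J\ge1$ liquid stocks and $m$ European options traded at time zero. If $m=1$, the price is the best value of fewer than $2N$ linear programs and is computable in polynomial time. The same holds if the option is replaced by one security with proportional transaction costs. If $m\ge2$, the number of convex programs into which the buyer's problem must be split is $N^{\Theta(mJ\log N)}$ in the worst case, for large $N$. The exact price can be computed within this bound, up to a polynomial factor, and under the exponential time hypothesis the order of the exponent is optimal. The lower bounds hold for an American put hedged with European puts. Under the same hypothesis, exact pricing with one stock and two options is therefore neither polynomial nor NP-hard. With proportional transaction costs on two stocks, it is NP-complete.

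## 1 Introduction

The holder of an *American contingent claim* (ACC) selects one stage $k\in\{0,\dots,K\}$, using the information available by then, and collects a payment $X_k$. The *buyer's price* is the largest sum that she can borrow against the claim and repay in every scenario. Finding it means choosing a hedge, which is a continuous decision, together with an exercise rule, which is a discrete one. The seller has no discrete decision to make, so only the buyer will concern us.

Pennanen and King [14] showed that, on a finite scenario tree without frictions, the discrete decision can be relaxed at no loss; see also Camcı and Pınar [5]. The buyer's price is then the value of a linear program. They proposed optimization as the way to handle more realistic markets too. One important feature of such markets is the presence of quoted European options, which King, Koivu and Pennanen [11] used as static hedges to narrow the price bounds of European claims. Antonelli, Mancini and Pınar [1] took this idea to ACCs.

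For an indivisible ACC, however, the relaxation is no longer exact. In a two-period example of Bayraktar, Huang and Zhou [2, Example 2.1] with one traded call, the buyer's price is $11/24$. The corresponding min-max value, which Bayraktar and Zhou [3] identify as the price of a divisible claim, is $1/2$. Pınar and Camcı [15] found that transaction costs also create a gap. For transaction costs, Roux and Zastawniak [16, 17] give exact backward recursions on nonconvex objects and report polynomial growth on recombining trees. We know of no earlier proof of a polynomial bound, or of a matching pair of bounds, for the buyer's problem on a general tree in either setting.

In this paper we measure the nonconvexity and the computational cost of that problem. Let the tree have $N$ nodes and $J$ liquid stocks, and let $m$ options be traded. With one option, fewer than $2N$ exercise rules suffice, and they can be found in polynomial time. This extends to one illiquid security that is traded dynamically. For general $m$, we compute a sufficient list of $N^{O(mJ\log N)}$ exercise rules.

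Our main result is that, for $m\ge2$, this exponent has the right order in all three parameters. There are markets whose optimal option portfolios form $N^{\Omega(mJ\log N)}$ connected components. Moreover, under the exponential time hypothesis, no algorithm for the exact price has an exponent of smaller order. Both statements hold for an American put hedged with European puts, already with one stock.

The scope of these results should be kept in mind. As in [14], the input is the full tree, not a recombining lattice. The hard trees are specially constructed. The running-time lower bound concerns exact values: for fixed $m$, we also give a polynomial additive approximation scheme under a nondegeneracy condition.

Several of our tools have a history. The upper bound simulates a parallel computation on unknown parameters, as in Megiddo [12] and Mulmuley [13], and balances the tree in the manner of Brent [4]. Bounds of the form $n^{\Theta(\log n)}$ are known for the number of parametric shortest paths from Gusfield [9] and Carstensen [6]. For several parameters, see [7] and the work of Chillara, Gajjar and Raja reported in [21]. Sugishita and Carvalho [19] encode a truth assignment in the digits of one real variable to prove NP-hardness of a bilevel linear program of growing dimension. We also use digits, but extract them with a horseshoe map in the sense of Smale [18]. The map is built from increasing concave functions, which allows one stock to implement it.

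The paper proceeds as follows. Section 2 sets up the model. Section 3 treats one illiquid security, and Section 4 gives the algorithm for several options. Section 5 constructs the hard markets, and Section 6 derives the lower bounds. Section 7 considers transaction costs on two stocks.

## 2 Preliminaries

We work on a scenario tree with $N\ge2$ nodes and root $0$. All leaves lie at stage $K$ and have positive probability under $P$. The children of a node $n$ form the set $\mathcal C(n)$, and $N_n$ is the number of nodes in the subtree rooted at $n$. Prices and payments are discounted by a positive numeraire. In computational statements all data are rational and written in binary. Logarithms are to base 2.

The liquid stocks have prices $S_n\in\mathbb R^J$, where $J\ge1$; constant prices are allowed. At a nonterminal node, put
$$
\mathcal Q_n=\Big\{q\in\mathbb R_+^{\mathcal C(n)}\ \Big|\ \sum_c q_c=1,\ \sum_c q_cS_c=S_n\Big\}
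$$
and
$$
\rho_n(v)=\min_{q\in\mathcal Q_n}\sum_c q_cv_c=\max_{\theta\in\mathbb R^J}\ \min_c\ \{v_c+\theta\cdot(S_c-S_n)\}.
$$
The last equality is linear programming duality. We write $\rho_n(v_c)$ for $\rho_n$ applied to $(v_c)_{c\in\mathcal C(n)}$. The set of martingale measures for $S$ is denoted by $\mathcal M$.

In addition, $m$ European claims can be traded at the root, with bid and ask vectors $b\le a$. Their total payouts along the path to a leaf $\ell$ are $G_\ell\in\mathbb R^m$. A portfolio $h\in\mathbb R^m$ costs $p(h)=\sum_i(a_ih_i^+-b_ih_i^-)$. We call the market *arbitrage-free* if some $Q\in\mathcal M$ equivalent to $P$ satisfies $b\le E^QG\le a$, and we assume this throughout.

The *buyer's price* $\pi$ of an adapted process $X$ is the optimum value of
$$
\begin{aligned}
\underset{V,h,\theta,e}{\text{maximize}}\quad&V\\
\text{subject to}\quad&\sum_{k=0}^{K-1}\theta_k\cdot(S_{k+1}-S_k)+h\cdot G-p(h)+\sum_{k=0}^KX_ke_k\ge V\quad P\text{-a.s.},\\
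&\sum_{k=0}^Ke_k=1,\qquad e_k\in\{0,1\}\quad P\text{-a.s.},\\
&\theta,e\ \text{adapted}.
\end{aligned}\tag{BP}
$$
The right to let the claim lapse is included by replacing $X_K$ with $X_K^+$. For $m=0$ this is the problem of [14], with the numeraire eliminated. The feasible processes $e$ correspond to stopping times $\tau\le K$.

For fixed $\tau$, (BP) is a linear program. Hence the *decision problem*, which asks whether $\pi$ is at least a given rational number, belongs to NP. Optimizing over $\theta$ gives
$$
\pi=\max_h\{A(h)-p(h)\},\qquad A(h)=\max_\tau F_\tau(h),\qquad F_\tau(h)=\min_{Q\in\mathcal M}E^Q[X_\tau+h\cdot G].
$$
Each $F_\tau$ is concave. A set $\mathcal T$ of stopping times will be called a *cover* if $A=\max_{\tau\in\mathcal T}F_\tau$ on $\mathbb R^m$. Given a cover, the buyer's price for any quotes is the best value of $|\mathcal T|$ linear programs.

For fixed $h$, the exercise problem is solved by a familiar recursion; compare [2, Section 2]. Define $U_\ell(h)=h\cdot G_\ell$ and $A_\ell=X_\ell+U_\ell$ at the leaves, and elsewhere
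$$
U_n=\rho_n(U_c),\qquad A_n=\max\{X_n+U_n,\ \rho_n(A_c)\}.\tag{1}
$$

**Lemma 1** *We have $A=A_0$. If $\tau_h$ stops at the first node where $A_n(h)=X_n+U_n(h)$, then $F_{\tau_h}(h)=A(h)$.*

**Proof.** Let $F_{n,\tau}$ be the analogue of $F_\tau$ on the subtree at $n$. It equals $X_n+U_n$ if $\tau$ stops at $n$, and $\rho_n(F_{c,\tau})$ otherwise. In the second case, $\tau$ can be chosen independently below each child. Since $\rho_n$ is monotone, both claims follow by backward induction. □

We use two standard algorithmic facts [8]. Linear programs are solvable in polynomial time, and their basic solutions have polynomial bit size. A rational number of known bit size can be located in polynomial time by bisection followed by continued fractions.

## 3 One illiquid security

The case $m=1$ can be handled in a more general model. In place of the option, consider one security that can be traded at some of the nodes, including all leaves, at bid and ask prices $b_n\le a_n$. Buying $x$ units at such a node costs $p_n(x)=a_nx^+-b_nx^-$. Here, absence of arbitrage means that there are an equivalent $Q\in\mathcal M$ and a $Q$-martingale $Y$ with $b_n\le Y_n\le a_n$ at the trading nodes.

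Let $h$ be the holding on arrival at a node. At a trading node, put
$$
(T_nw)(h)=\sup_z\{w(z)-p_n(z-h)\},
$$
and elsewhere let $T_n$ be the identity. The recursions for $U_n$, $A_n$ and $F_{n,\tau}$ remain valid with $T_n\rho_n$ in place of $\rho_n$ and $U_\ell(h)=-p_\ell(-h)$. The buyer's price is $A_0(0)$, and covers are defined as before. If trading is allowed only at the leaves, at the price $G_\ell$, then $A_0$ is the function $A$ of Section 2.

**Theorem 2** *With one illiquid security and any number of liquid stocks, a cover with fewer than $2N$ elements can be computed in polynomial time. Hence the buyer's price and an optimal strategy can be computed in polynomial time, both in this model and in (BP) with $m=1$.*

**Proof.** Call the functions $F_{n,\tau}$ and $\rho_n(F_{c,\tau})$ *basic*. Each is the value of a feasible linear program of polynomial size with $h$ in the right-hand side, and is bounded above by $hY_n+\max X$. Its affine pieces come from dual basic solutions, so their coefficients have uniformly polynomial bit size.

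We can therefore compute an integer $B$, of polynomial bit size, such that any two distinct pieces of basic functions can cross only in
$$
Z=\{\text{rationals in }[-B,B]\text{ with denominator at most }B\}.
$$
Call the components of $\mathbb R\setminus Z$ *gaps*. On a gap, two basic functions are either identical or strictly ordered. Consequently:

(∗) If a basic function attains the maximum of a family of basic functions at one point of a gap, it does so on the closure of that gap.

A *table* for such a maximum divides $\mathbb R$ into consecutive closed intervals, with cut points in $Z$. It labels each interval with a stopping time that is optimal throughout the interval. We construct a table for $A_n$ with at most $2(N_n-1)$ cut points. A leaf needs none. At any other node there are three steps.

*Liquid trading.* Overlay the tables of the children and combine their labels. This gives a table for $w=\rho_n(A_c)$ with at most $2(N_n-2)$ cut points. Denote its intervals, from left to right, by $I_1,\dots,I_s$, its labels by $\tau_j$, and the corresponding basic functions by $w_j$.

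*Illiquid trading.* Suppose that $n$ is a trading node. The value
$$
g_j(h)=\max_{z\in I_j}\{w_j(z)-p_n(z-h)\}
$$
is given by a linear program, and $T_nw=\max_jg_j$. Let $j(h)$ be the least maximizing index.

We claim that $j(\cdot)$ is nondecreasing. Suppose that $h<h'$ and $j(h)>j(h')$. Choose maximizers $z\in I_{j(h)}$ for $h$ and $z'\in I_{j(h')}$ for $h'$. Then $z'\le z$, and convexity gives
$$
p_n(z'-h)+p_n(z-h')\le p_n(z-h)+p_n(z'-h').
$$
Thus $z'$ is also optimal for $h$, which contradicts the minimality of $j(h)$. This is the exchange argument of Topkis [20].

Where $j(h)=j$, we have $T_nw=g_j\le T_nw_j\le T_nw$, so $\tau_j$ is optimal. The jumps of $j(\cdot)$ are crossings of affine pieces of the $g_j$. Their bit size has a polynomial bound that does not depend on $n$, because the finite ends of the $I_j$ lie in $Z$. We find these jumps by bisection. Level sets that consist of one point can be discarded by continuity.

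Finally, move every cut point that lies in a gap to the left end of that gap, or to its right end if the left end is infinite. These ends are found by continued fractions. By (∗), the labels stay optimal. We obtain a table for $T_nw$ without increasing the number of cut points.

*Exercise.* Strategies can be added, and trading costs are subadditive. Therefore
$$
F_{n,\tau}(h+h')\ge F_{n,\tau}(h)+U_n(h').
$$
Maximizing over the $\tau$ that continue at $n$ gives the same inequality for $T_nw$. The function $U_n$ is positively homogeneous, hence linear on each half-line. It follows that $T_nw-U_n$ is nonincreasing on $(-\infty,0]$ and nondecreasing on $[0,\infty)$.

The set where $X_n+U_n>T_nw$ is thus an interval, which contains $0$ unless it is empty. Its finite ends lie in $Z$ and can be found by bisection. Labelling its closure with immediate exercise adds at most two cut points and completes the table for $A_n$.

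The table at the root has at most $2N-1$ labels, and these form a cover. □

The last step says that scaling up the illiquid position can only postpone exercise. With two options this remains true along each ray, but there are infinitely many rays to consider.

## 4 Several traded options

We return to (BP).

**Theorem 3** *There is an absolute constant $C$ such that, for all $m,J\ge1$, a cover with at most $N^{CmJ\log N}$ elements exists. Such a cover, the buyer's price and a solution of (BP) can be computed in time $N^{CmJ\log N}$ times a polynomial in the input length.*

**Proof.** All implied constants are absolute. Think of $h$ as hidden. In a *round*, we choose at most $W=N^{O(J)}$ affine functions of $h$, depending on earlier answers, and are told their signs. We first show that $O(\log N)$ rounds determine $\tau_h$.

Call a quantity *known* if we have an affine function of $h$ that equals it for every $h$ consistent with the answers so far. One round sorts $N^{O(J)}$ known quantities. A *known line* is a function $v\mapsto\alpha v+\beta$ with $\alpha$ a given number and $\beta$ known. A continuous piecewise linear function of $v$ is *known* if we have the ordered lists of its breakpoints and pieces, as known quantities and known lines. It can then be evaluated at a known argument in one round. We need the following converse.

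(∗∗) Suppose that a continuous piecewise linear function can be evaluated at known arguments in $O(1)$ rounds, and that its pieces are among $N^{O(J)}$ known lines. Then it becomes known in $O(1)$ rounds.

Indeed, the crossing point of two lines with different slopes is known. Sort all these points, and evaluate the function at an interior point of each resulting interval. Comparison with the lines identifies the piece on that interval. Then merge neighbouring pieces of equal slope.

Both recursions in (1) have the form
$$
V_n=\max\{Y_n,\rho_n(V_c)\},
$$
with known leaf values. We treat first $V=U$, where $Y_n$ is absent, and then $V=A$, where $Y_n=X_n+U_n$ is by then known. A vertex of $\mathcal Q_n$ is determined by its support, which has at most $J+1$ elements. So there are at most $|\mathcal C(n)|^{J+1}$ vertices, and $V_n$ becomes known one round after the values at its children.

For $u$ in the subtree at $n$, let $\varphi_{n,u}(v)$ be the value obtained at $n$ when $V_u$ is replaced by $v$. For a child $c$, the function $\varphi_{n,c}$ is a minimum of nondecreasing lines, one for each vertex, possibly truncated below by a constant. It has at most $|\mathcal C(n)|^{J+1}$ breakpoints.

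The number of breakpoints is subadditive under composition of continuous nondecreasing piecewise linear functions. To see this, note that a breakpoint of $f\circ g$ which is not one of $g$ must be the unique preimage of a breakpoint of $f$. Hence every $\varphi_{n,u}$ has at most $N^{J+1}$ breakpoints.

Consider the statement

$H(s)$: $V_n$ is known whenever $N_n\le s$, and $\varphi_{n,u}$ is known whenever $N_n-N_u<s$.

The statement $H(1)$ holds at the start. We pass from $H(s)$ to $H(2s)$ in $O(1)$ rounds, treating first all nodes and then all pairs in parallel.

If $s<N_n\le2s$, let $u$ be a deepest node in the subtree at $n$ with $N_u>s$. The values at its children are known, so $V_u$ becomes known. Since $N_n-N_u<s$, so does $V_n=\varphi_{n,u}(V_u)$.

If $s\le N_n-N_u<2s$, let $w$ be the last node on the path from $n$ to $u$ with $N_n-N_w<s$, and let $w'$ be the next node. Then $N_{w'}-N_u<s$, and
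$$
\varphi_{n,u}=\varphi_{n,w}\circ\varphi_{w,w'}\circ\varphi_{w',u}.
$$
The outer factors are known. The other children of $w$ have subtrees with fewer than $2s$ nodes, so their values are known by now. Apply (∗∗) to the middle factor and then to the composition. Each factor has at most $N^{J+1}+1$ pieces, so the bound $W$ does not grow with $s$.

After $O(\log N)$ rounds, all $U_n$ and $A_n$ are known. One more round gives the signs of $A_n-X_n-U_n$, and hence $\tau_h$.

Now enumerate all possible sequences of answers. A family of $W$ affine functions on $\mathbb R^m$ has at most
$$
\sum_{i\le m}2^i\binom Wi\le(2W+1)^m
$$
sign vectors. Those consistent with earlier answers can be listed by adding one function at a time and testing feasibility by linear programming. There are $N^{O(mJ\log N)}$ sequences in all. By Lemma 1, their stopping times form a cover.

It remains to bound the numbers that occur. Every stored value $V_n$ and every stored piece of a function $\varphi_{n,u}$ arises by fixing exercise decisions and one vertex at each node involved. Its coefficients are sums of products of vertex coordinates along paths, multiplied where appropriate by input data. The product of the denominators of these coordinates and of the data is a common denominator, so the bit size is polynomial. All other quantities are obtained from these coefficients by a bounded number of arithmetic operations. □

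## 5 Hard markets

We now encode a satisfiability problem in (BP). The option portfolio will store a truth assignment, and liquid trading will extract its digits. Liquid trading alone produces only concave functions of $h$. Early exercise will supply the convex terms needed to subtract them.

Fix $m\ge2$, $J\ge1$ and $L\ge1$, and put
$$
d=2^L,\qquad r=\max\{1,\lfloor(J-1)/2\rfloor\},\qquad D=rL,\qquad t=\lfloor m/2\rfloor\,rL^2.
$$
Each pair of options will store $D$ digits in base $d$, which makes $t$ bits in total. Note that
$$
mJL^2/12\le t\le mJL^2.\tag{2}
$$

Say that $f:\mathbb R^m\to\mathbb R$ *has a tree of size $s$* if it is obtained by applying the operators $\rho_n$ backwards on a tree with at most $s$ nodes, starting from leaf values $Z_\ell+h\cdot G_\ell$ with $G_\ell\ge0$. We require every $\mathcal Q_n$ to contain a strictly positive vector. For now, leaves may have different depths, and the $J$ stock prices may have any sign, since only their increments matter.

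Constants and the coordinates $h_i$ have trees of size 1. Adding a constant or multiplying by a positive number does not change the size.

**Lemma 4** *Suppose that*
$$
f(h)=\max_z\{B_0\cdot z\mid B_i\cdot z\le f_i(h),\ i=1,\dots,I\}
$$
*is finite, that $z$ has at most $J+1$ coordinates, and that some $z^\circ$ satisfies $B_i\cdot z^\circ>0$ for $i=0,\dots,I$. If $f_i$ has a tree of size $s_i$ for each $i$, then $f$ has a tree of size $1+\sum_is_i$.*

**Proof.** Rescale $z^\circ$, and then the constraints, so that $B_i\cdot z^\circ=1$ for all $i$. By duality, $f$ is the minimum of $\sum_iq_if_i$ over $q\ge0$ with $\sum_iq_iB_i=B_0$. This equation is equivalent to
$$
\sum_iq_i=1,\qquad\sum_iq_i(B_i-B_0)=0.
$$
The vectors $B_i-B_0$ lie in the orthogonal complement of $z^\circ$, which has dimension at most $J$. Use their coordinates in that space as price increments from a new root to the trees of the $f_i$. Delete each child whose weight is zero for all feasible $q$. This preserves the value and leaves a strictly positive feasible vector. □

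Even for $J=1$, the lemma gives $f_1+f_2$ and $\min\{f_1,f_2\}$. It also gives $g(f_1)$ when $g$ is a finite minimum of increasing lines $\alpha_jx+\gamma_j$. For this, maximize $z_2$ subject to $z_1\le f_1$ and $z_2-\alpha_jz_1\le\gamma_j$. Only one copy of the tree of $f_1$ is used, however many pieces $g$ has.

For $j=0,\dots,d$, consider the increasing lines
$$
l_j(x)=(2d-2j+1)x+j(j-1)=(x-j+\tfrac12)^2-\tfrac14+x(2d-x).
$$
Let $g_0$ be their minimum over even $j$, and $g_1$ their minimum over odd $j$. If $i\in\{0,\dots,d-1\}$ and $|x-i|\le\frac12$, the two minima are attained by $l_i$ and $l_{i+1}$. For such $x$,
$$
g_0(x)-g_1(x)=2(-1)^i(x-i),\qquad|g_1(x)|\le2d^2.\tag{3}
$$
Put $\lambda=20d^4$, $\delta=1/(8d^2)$ and $R=4d^2$. Define nondecreasing concave functions of $(h_1,h_2)$ by $x_1=h_1-R$, $y_1=h_2-R$ and
$$
x_{s+1}=\lambda\big(y_s+g_0(x_s)\big),\qquad y_{s+1}=\lambda\big(y_s+g_1(x_s)\big).\tag{4}
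$$

**Lemma 5** *For every $(i_1,\dots,i_D)\in\{0,\dots,d-1\}^D$, there is a point $(h_1,h_2)\in[0,2R]^2$ at which $|x_s-i_s|\le\delta$ for all $s\le D$.*

**Proof.** For $\xi$ in the cube $\prod_s[i_s-\delta,i_s+\delta]$, set
$$
\eta_D=0,\qquad\eta_s=\eta_{s+1}/\lambda-g_1(\xi_s)\quad(s<D).
$$
By (3), $|\eta_s|\le4d^2$. Define $\xi'_D=i_D$ and
$$
\xi'_s=i_s+(-1)^{i_s}\frac{\xi_{s+1}-\eta_{s+1}}{2\lambda}\quad(s<D).
$$
Since $5d^2/(2\lambda)=\delta$, the continuous map $\xi\mapsto\xi'$ sends the cube into itself. By Brouwer's theorem it has a fixed point. At that point, (3) gives
$$
\xi_{s+1}-\eta_{s+1}=\lambda\big(g_0(\xi_s)-g_1(\xi_s)\big),\qquad\eta_{s+1}=\lambda\big(\eta_s+g_1(\xi_s)\big).
$$
So $(\xi,\eta)$ satisfies (4). Take $h_1=\xi_1+R$ and $h_2=\eta_1+R$. □

**Lemma 6** *For $s\le D$, the functions $x_s$ and $y_s$ have trees of size $O(rd^2)$.*

**Proof.** We show that, if $x_s$ and $y_s$ have trees of size $\sigma$, then $x_{s+u}$ and $y_{s+u}$ have trees of size $2\sigma+O(rd)$ for $1\le u\le r$. At most $L$ such steps then give size $O(2^Lrd)=O(rd^2)$.

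If $J\le2$, then $r=1$, and the remarks after Lemma 4 suffice. If $J\ge3$, then $2r+2\le J+1$. Maximize $\xi_u$, or $\eta_u$, subject to $\xi_0\le x_s$, $\eta_0\le y_s$ and, for $0\le i<u$,
$$
\xi_{i+1}\le\lambda(\eta_i+l_j(\xi_i))\quad(j\text{ even}),\qquad
\eta_{i+1}\le\lambda(\eta_i+l_j(\xi_i))\quad(j\text{ odd}).
$$
By monotonicity, the optimum value is $x_{s+u}$, or $y_{s+u}$. Lemma 4 applies with $\xi_i^\circ=\eta_i^\circ=(\lambda(2d+3))^i$. When the variables are moved to the left, all but two of the $O(rd)$ right-hand sides are constants. □

Repeat the construction for each of the $\lfloor m/2\rfloor$ disjoint pairs of coordinates of $h$. Call all the resulting functions $x_s$, $s\le D$, *digit functions*. Take a 3-CNF formula in $t$ Boolean variables, without repeated clauses. Assign $L$ variables to each digit function, to be read from the binary expansion of its digit.

For a clause $\gamma$, let $x,x',x''$ be the digit functions that carry its three literals; they need not be distinct. Put $w_\gamma=x+dx'+d^2x''$. Let $I_\gamma$ consist of the integers $i+di'+d^2i''$, with $0\le i,i',i''<d$, for which the clause is true when its literals are read from $i,i',i''$ respectively. Define
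$$
\Pi(h)=\sum_{i=1}^m\operatorname{dist}(h_i,[0,2R])
+\sum_x\big(\operatorname{dist}(x,\{0,\dots,d-1\})-\delta\big)^+
+\sum_\gamma\big(\operatorname{dist}(w_\gamma,I_\gamma)-\tfrac14\big)^+,
$$
where the second sum runs over the digit functions.

The function $\Pi$ is continuous and nonnegative, and it tends to infinity with $|h|$. Note that $(1+d+d^2)\delta<\frac14$. Hence $\Pi(h)=0$ exactly when $h$ lies in the box $H=[0,2R]^m$, every digit function is within $\delta$ of a digit, and these digits satisfy the formula.

By Lemma 5, every satisfying assignment occurs in this way. The digits are locally constant on $\{\Pi=0\}$, so different assignments belong to different connected components of this set.

Call a function *simple* if it is a constant plus a nonnegative combination of at most three digit functions or coordinates $h_i$. A *term* is a function of the form $f$, $\min\{f,0\}$ or $\max\{f,0\}$, with $f$ simple.

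**Lemma 7** *In time polynomial in $td$, one can find terms $T_1,\dots,T_M$ and a vector $\bar p\in\mathbb R^m$ such that*
$$
-\Pi(h)=\sum_{j=1}^MT_j(h)-\bar p\cdot h.
$$

**Proof.** The functions $-g_0$ and $-g_1$ are convex and decreasing. Each has the form
$$
\text{const}-\alpha x+\sum_v\gamma_v\max\{x-v,0\},\qquad\alpha>0,\quad\gamma_v\ge0,
$$
where $v$ runs over the $d-1$ kinks of the two functions. By (4) and induction, each of $-x_s$ and $-y_s$ is an affine function of $h$ plus a nonnegative combination of the functions $\max\{x_{s'}-v,0\}$ with $s'<s$. After collecting like terms, there are at most $Dd$ of these.

Each of the $O(t^3)$ summands of $-\Pi$ is a continuous piecewise linear function, with $O(d^3)$ kinks, of a simple function $w$. Represent a convex kink at $v$ by a positive multiple of $\max\{w-v,0\}$, and a concave kink by a positive multiple of $\min\{w-v,0\}$. The remainder is $\alpha w$ plus a constant. If $\alpha\ge0$, this is a term. If $\alpha<0$, substitute the representations just obtained for the negatives of the digit functions. All coefficients have bit size polynomial in $t$. □

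**Theorem 8** *There is an absolute constant $C_0$ with the following property. From $m\ge2$, $J\ge1$, $L\ge1$ and a 3-CNF formula in $t$ variables, one can construct a rational number $\pi^*$ and an arbitrage-free instance of (BP), with running time and number of nodes at most $(t2^L)^{C_0}$, such that:*

1. *the interest rate is deterministic and nonnegative, $X$ is an American put on the first stock, and the $m$ traded claims are European puts on that stock, quoted without a spread;*
2. *$\pi\le\pi^*$, with equality if and only if the formula is satisfiable;*
3. *the set $\{h\mid A(h)-p(h)=\pi^*\}$ has at least as many connected components as the formula has satisfying assignments.*

**Proof.** We first build an auxiliary model with general payments, and then convert the payments into puts.

*The auxiliary model.* Add zero terms in Lemma 7 until $M=2^{k^*}$ for an integer $k^*$. During the first $k^*$ periods, the first stock moves by $\pm1$ and the others stay constant. Every martingale measure gives probability $1/M$ to each node $n_1,\dots,n_M$ of stage $k^*$.

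At $n_j$ we attach the tree of a function $f_j$. The auxiliary claim can be exercised at stage $k^*$, when it pays zero, or at a leaf, when it pays $Z_\ell$. The holder's value is therefore
$$
\hat A(h)=\frac1M\sum_{j=1}^M\max\{U_{n_j}(h),f_j(h)\}.
$$

If $T_j$ is $f$ or $\min\{f,0\}$, take a tree for $MT_j$ and add a constant that makes all $Z_\ell$ nonnegative. Then $f_j\ge U_{n_j}$ everywhere, so the $j$th maximum is $MT_j$ plus that constant.

If $T_j=\max\{f,0\}$, give $n_j$ two children with unchanged prices. One is the root of a tree for $Mf$. The other is a leaf with $G_\ell=0$ and $Z_\ell=Mf(2R,\dots,2R)$. Then $U_{n_j}\le0$, with equality for $h\ge0$. Also $f_j\le Mf$, with equality on $H$, because $f$ is nondecreasing. So the $j$th maximum is at most $MT_j$, with equality on $H$.

Altogether, for a known constant $\hat\pi$,
$$
\hat A(h)-\bar p\cdot h\le\hat\pi-\Pi(h),\qquad\text{with equality on }H.\tag{5}
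$$
Extend all leaves to a common stage $K'>k^*$ by nodes with one child and unchanged prices. Denote the prices of this model by $\hat S$, normalized by $\hat S_0=0$, and its option payouts by $\hat G$.

*Conversion into puts.* Put $\kappa_i=i+1$ for $1\le i\le m$, and $\kappa_0=m+2$. The functions $1$, $z$ and $(\kappa_i-z)^+$, $0\le i\le m$, form a basis for the functions on $\{1,\dots,m+3\}$. Let $\mu$ and $P_i$ be the means of $z$ and $(\kappa_i-z)^+$ under the uniform distribution on this set, and put
$$
\kappa=\mu+P_0=\kappa_0+\frac1{m+3}.
$$
Up to stage $K'$, take the discounted prices $S_n^j=\mu+\varepsilon\hat S_n^j$ with $\varepsilon>0$. This does not change the sets $\mathcal Q_n$. For each node $\ell$ of stage $K'$, there is a unique signed measure $\nu_\ell$ of mass one on $\{1,\dots,m+3\}$ with
$$
\int z\,d\nu_\ell=S^1_\ell,\qquad
\int(\kappa_0-z)^+d\nu_\ell=\kappa-S^1_\ell+\varepsilon Z_\ell,\qquad
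\int(\kappa_i-z)^+d\nu_\ell=P_i+\varepsilon\hat G^i_\ell\quad(1\le i\le m).
$$
It depends affinely on $\varepsilon$ and is uniform at $\varepsilon=0$. Choose $\varepsilon$, of polynomial bit size, so small that every $\nu_\ell$ is strictly positive and all prices up to stage $K'$ lie in $(0,\kappa)$.

Below each $\ell$, append $m+2$ periods that reveal a variable $z$ with law $\nu_\ell$. The $j$th of these periods reveals whether $z=j$. The first stock follows the conditional mean of $z$, and the others stay constant. In this part of the tree, a nonterminal node has either one child or two children with different prices. Thus $\nu_\ell$ is the only martingale law of $S^1_K$ starting from $\ell$.

Let the numeraire equal $1$ up to stage $k^*$ and $\kappa/\kappa_0$ afterwards. The American put with strike $\kappa$ then has discounted payments
$$
X_k=(\kappa-S^1_k)^+\quad(k\le k^*),\qquad X_k=(\kappa_0-S^1_k)^+\quad(k>k^*).
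$$
The traded claims are the puts with discounted payouts $(\kappa_i-S^1_K)^+$, priced at $P_i+\varepsilon\bar p_i$ for $1\le i\le m$.

Under every $Q\in\mathcal M$, the process $X$ is a submartingale on $\{0,\dots,k^*\}$ and on $\{k^*+1,\dots,K\}$. Postponing exercise to the end of the relevant interval cannot lower its expected payment. We may therefore restrict $\tau$ to the values $k^*$ and $K$. For such $\tau$, optional sampling gives
$$
E^Q[X_\tau+h\cdot G]-p(h)=\kappa-\mu+\varepsilon\Big(E^Q\big[Z\,1_{\{\tau=K\}}+h\cdot\hat G\big]-\bar p\cdot h\Big).
$$
Put $\pi^*=\kappa-\mu+\varepsilon\hat\pi$. By (5),
$$
A(h)-p(h)\le\pi^*-\varepsilon\Pi(h),\qquad\text{with equality on }H.\tag{6}
$$
The left side attains its maximum, and it equals $\pi^*$ exactly on $\{\Pi=0\}$. This proves 2 and 3.

*Absence of arbitrage.* By construction, $S$ has an equivalent martingale measure $Q_0$. Since $X\ge0$, we have $U_0\le A$. By (6), the positively homogeneous function $U_0-p$ tends to $-\infty$ as $|h|\to\infty$. Hence
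$$
U_0(h)<p(h)\qquad\text{for all }h\ne0.\tag{7}
$$
So the vector of option prices is interior to $\{E^QG\mid Q\in\mathcal M\}$. It is therefore attained by a mixture of martingale measures that gives positive weight to $Q_0$.

The bounds on size and running time follow from Lemmas 6 and 7, since $m$, $J$ and $r$ are $O(t)$. □

## 6 The complexity of the buyer's price

The *exponential time hypothesis* (ETH) of Impagliazzo and Paturi [10] asserts that, for some $\varepsilon_0>0$, satisfiability of 3-CNF formulas in $t$ variables cannot be decided in time $O(2^{\varepsilon_0t})$. An arbitrage-free instance with property 1 of Theorem 8 will be called a *put instance*. Together with Theorem 3, the following is our main result.

**Theorem 9** *There is an absolute constant $c>0$ for which the following hold.*

1. *For all $m\ge2$ and $J\ge1$, and all $N$ sufficiently large in terms of $mJ$, there is a put instance with at most $N$ nodes whose optimal option portfolios form at least $N^{cmJ\log N}$ connected components. The set of pairs $(V,h)$ attainable in (BP) is then not a union of fewer convex sets, and no cover is smaller.*
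2. *Assume ETH, and fix $m\ge2$ and $J\ge1$. The decision problem cannot be solved in time $N^{cmJ\log N}$ times a polynomial in the input length, even for put instances. It is neither in P nor NP-hard.*
3. *The decision problem is NP-complete if $m=2$ and $J$ is part of the input, and also if $J=1$ and $m$ is part of the input.*

**Proof.** If $2^L\ge mJ$, then $t\le2^{3L}$ by (2). The instance of Theorem 8 then has input length and number of nodes at most $2^{4C_0L}$.

For 1, take the formula without clauses and $L=\lfloor\log N/(4C_0)\rfloor$. For large $N$, we have $2^L\ge mJ$ and $L\ge\log N/(8C_0)$. The number of components is at least
$$
2^t\ge2^{mJL^2/12}\ge N^{mJ\log N/(768C_0^2)}.
$$
The slice at $V=\pi$ of a convex set of attainable pairs is connected, so it meets at most one component. A cover writes the attainable set as the union of the convex sets $\{V\le F_\tau(h)-p(h)\}$, so the bound applies to covers too.

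For 2, take a formula in $t'$ variables. Choose the least $L$ with $t\ge t'$, and add dummy variables. For large $t'$, we have $2^L\ge mJ$ and $t\le4t'$, so $mJL^2\le48t'$. An algorithm with the stated running time would decide satisfiability in time
$$
2^{cmJ(4C_0L)^2+O(L)}\le2^{768cC_0^2t'+O(\sqrt{t'})}.
$$
This contradicts ETH if $768cC_0^2<\varepsilon_0$. In particular, the problem is not in P. If it were NP-hard, Theorem 3 would decide satisfiability in time $2^{O(\log^2t')}$, again contradicting ETH.

For 3, take $L=1$, so that the construction is polynomial in $t$. Any given $t$ is obtained with $m=2$ and $J=2t+1$, or with $J=1$ and $m=2t$. Membership in NP was noted in Section 2. □

For fixed $m$, the difficulty lies in the precision required. This is shown by the next result, whose assumption (7) says that no nonzero option portfolio can be hedged so as to recover its cost in every scenario.

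**Theorem 10** *Fix $m$, and suppose that $0\le X\le1$ and that (7) holds. For any $J$ and any $\varepsilon\in(0,1)$, a feasible solution of (BP) with value at least $\pi-2\varepsilon$ can be found in time polynomial in the input length and $1/\varepsilon$.*

**Proof.** By (7), the set $\Gamma=\{h\mid U_0(h)-p(h)\ge-1\}$ is a polytope with $0$ in its interior. It is the projection of a polyhedron of polynomial size. Ellipsoidal rounding [8, Section 4.6] finds, in polynomial time, affine coordinates in which $\Gamma$ contains a unit cube and lies in a cube whose side depends only on $m$.

Let $(h^*,\tau^*)$ be optimal. Since $0\le\pi\le1$ and $A\le U_0+1$, we have $h^*\in\Gamma$. The concave function $F_{\tau^*}-p$ is at least $-1$ on $\Gamma$. It is therefore at least $\pi-2\varepsilon$ on $(1-\varepsilon)h^*+\varepsilon\Gamma$. In the new coordinates, this subset of $\Gamma$ contains a point of $\varepsilon\mathbb Z^m$. Evaluate (1) at the $O(\varepsilon^{-m})$ grid points of the outer cube, and keep the one with the largest $A-p$. □

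## 7 Transaction costs on two stocks

Theorem 2 allows one illiquid security to be traded dynamically, while Theorem 3 allows several that are traded only at the root. Unless ETH fails, the two freedoms cannot be combined with a comparable running time. Consider cash and two stocks with bid and ask prices at every node. Positions are closed at the leaves, and the buyer's price is again the largest terminal wealth that the holder can guarantee from zero initial wealth.

**Theorem 11** *Fix a rational $\sigma>1$. The decision problem is NP-complete for nonnegative ACCs in arbitrage-free markets with cash and two stocks whose ask prices are always $\sigma$ times their bid prices.*

**Proof.** Membership in NP follows by guessing $\tau$. We reduce from the subset sum problem, which asks whether some of the positive integers $w_1,\dots,w_s$ add up to a given positive integer $w_*$.

Call the quote $[2/(1+\sigma),\,2\sigma/(1+\sigma)]$ *neutral*; it contains 1 in its interior. Take a path $n_1,\dots,n_s$ that starts at the root. Along this path, the two stocks take turns at being *active*. The active stock is quoted at $[1/\sigma,1]$, and the other has the neutral quote.

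Give each $n_j$ a further child $u_j$ with neutral quotes, and give $u_j$ two children $\ell_j^\pm$. Their bid prices are $1\pm\frac12$ for the stock active at $n_j$, and $1\mp\frac12$ for the other. Give $n_s$ one more child $u_*$ with neutral quotes. Its two children $\ell_*^\pm$ have bid prices $1\pm\frac12$ for the stock active at $n_s$, and $1$ for the other.

Choose $M>\max\{w_*,w_1,\dots,w_s\}$. The claim pays $M$ at $u_j$, $M\mp w_j/2$ at $\ell_j^\pm$, $M\mp w_*/2$ at $\ell_*^\pm$, and zero elsewhere. Extend the leaves to a common stage by repeating their data.

Let $Y$ equal the bid prices at and below the nodes $\ell_j^\pm$ and $\ell_*^\pm$, and $(1,1)$ elsewhere. It lies within the spreads and is a martingale under any measure that splits evenly at $u_1,\dots,u_s,u_*$. So the market is arbitrage-free. The gain of any strategy equals its gain at the prices $Y$, less nonnegative trading costs.

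Average the terminal wealth over the two scenarios through any one of $u_1,\dots,u_s,u_*$. The gains at the prices $Y$ cancel, so $\pi\le M$. To guarantee $M$, the holder must pay no trading costs and must not exercise at any $n_j$ or at $u_*$. Until $Y$ moves, her only possible trades are then purchases of the active stock at the nodes $n_j$.

Let $z_j$ be her holding of the active stock after trading at $n_j$, and put $z_0=0$. Her holding of the other stock is $z_{j-1}$. If she exercises at $u_j$, her wealth at $\ell_j^\pm$ is $M\pm(z_j-z_{j-1})/2$. If she waits, it is $M\pm(z_j-z_{j-1}-w_j)/2$. At $\ell_*^\pm$, it is $M\pm(z_s-w_*)/2$. Thus $\pi=M$ requires
$$
z_j-z_{j-1}\in\{0,w_j\}\quad(j=1,\dots,s),\qquad z_s=w_*.
$$
Conversely, any such sequence is nondecreasing. It can be implemented by purchases at price 1 and final sales at the bid prices, and it guarantees $M$. Hence $\pi\ge M$ exactly when the subset sum problem has a solution. □
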